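\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\atn}{\hat A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\title{Universal compression of sources with given Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The attenuation of a collection of densities is the least factor by which one
universal density must underestimate them. Orlitsky and Santhanam computed it
for $n$ i.i.d.\ Gaussian samples. It equals $1+\alpha\sqrt{n/(2\pi)}$ when the
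variance is 1 and the mean lies in an interval of length $\alpha$, and is
asymptotic to $n\cV/(2\pi)$ when the mean and variance lie in a rectangle of
Fisher area $\cV$. We determine how far these formulas extend to all sources
with no more Fisher information, assuming only densities that are Lipschitz in
the parameter. With one parameter and Fisher length $\alpha$, the largest
attenuation for every $n$ is exactly
$1+\alpha n(1-\frac1{2n})^n/\sqrt{2n-1}\sim\alpha\sqrt{n/(2e)}$. An asymmetric
Laplace source attains it. With two parameters and concave log-likelihood, the
largest attenuation is asymptotic to $n\cV/\pi$, twice the Gaussian value.
There is no finite bound for two parameters without concavity, or for three or
more parameters even with it. The one-parameter result rests on a sharp
inequality for i.i.d.\ sums, stated earlier by Li and Prokhorov, which we prove
independently together with its cases of equality.
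\end{abstract}

A compressor that does not know the distribution of its data must work with one
density on behalf of a whole collection $\cP$. In the worst case formulation of
Shtarkov~\cite{sht87}, the price is the logarithm of
\[
\atn(\cP)=\inf_q\sup_x\sup_{p\in\cP}\frac{p(x)}{q(x)}
=\int\sup_{p\in\cP}p(x)\,dx .
\]
Orlitsky and Santhanam~\cite{OS14} call this quantity the \emph{attenuation}.
For $n$ i.i.d.\ Gaussian samples with variance 1 and mean in an interval of
length $\alpha$, they show that it equals
\begin{equation}\label{eq:osone}
1+\alpha\sqrt{\frac n{2\pi}} .
\end{equation}
When the standard deviation also varies, over $[\sigma_m,\sigma_M]$, their exact
formula has leading term
\begin{equation}\label{eq:ostwo}
\frac{n\cV}{2\pi},\qquad
\cV=\sqrt2\,\alpha\Bigl(\frac1{\sigma_m}-\frac1{\sigma_M}\Bigr).
\end{equation}

The Gaussians in~\cite{OS14} represent a wider group of sources, the infinitely
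divisible laws among them, and the formulas illustrate the rule that a parameter
costs a factor of $\sqrt n$. Now $\alpha$ and $\cV$ are the length and the area
of the parameter set in the Fisher metric, so both formulas make sense for other
sources. Could they be improved to bounds that hold for every source with the
same Fisher information? If not, by how much do they fail?

Rissanen~\cite{ris96} showed that a \emph{fixed} family with $d$ parameters,
under regularity conditions, has attenuation asymptotic to $(n/2\pi)^{d/2}$
times its Fisher volume. This is not uniform in the family, so it gives no bound
at any particular $n$. Mourtada~\cite{mou23} extended~\eqref{eq:osone} to all
convex sets of means, keeping the noise Gaussian. For a single sample from a
location family, P\"a\"akk\"onen~\cite{paa26} finds the smallest attenuation
under a moment constraint. We ask for the largest attenuation at length $n$,
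over sources on all alphabets.

A \emph{source with $d$ parameters} is a collection
$\cP=\{p_\theta:\theta\in K\}$ of densities with respect to a $\sigma$-finite
measure. Here $K\subset\reals^d$ is compact and convex with nonempty interior,
and $\theta\mapsto p_\theta(x)$ is Lipschitz for each $x$, with a constant that
may depend on $x$. The Fisher information
\[
J(\theta)=\int\frac{\nabla p_\theta(x)\nabla p_\theta(x)^T}{p_\theta(x)}\,dx
\qquad(0/0=0)
\]
is defined for almost every $\theta$. The source is \emph{concave} if
$\ln p_\theta(x)$ is concave in $\theta$ for each $x$.

The answer depends on the number of parameters. For $d=1$,
Theorem~\ref{thm:one} gives the largest attenuation exactly. For large $n$, it
amounts to replacing $\pi$ by $e$ in~\eqref{eq:osone}, a cost of about $0.104$
bits. For concave sources with $d=2$, Theorem~\ref{thm:two} shows
that~\eqref{eq:ostwo} must be doubled, a cost of one bit, and that this suffices
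asymptotically. In all remaining cases there is no bound
(Theorem~\ref{thm:three}).

\begin{remark}
Theorem~\ref{thm:one} needs the largest mean absolute value of a centered
i.i.d.\ sum with given variance (Theorem~\ref{thm:sum}). Sharp lower bounds, in
terms of first moments, are due to Mattner~\cite{mat03}. The upper bound is
stated in a preprint of Li and Prokhorov~\cite{LP24}, and the constant and the
extremal laws are theirs. They optimize over two-point laws and argue that no
other law does better. We have not verified that reduction and do not use it. An
independent proof is called for, because the parallel claim for tail
probabilities~\cite[Proposition 1]{LP24} is false: it implies
$P(Z\le-t)\le e^{-t^2}$ for a standard Gaussian $Z$, which fails at $t=2$. For
two summands, the inequality is a dual form of the bound on the degree variance
of a large graph~\cite{AK78,bel92}. Our proof uses trigonometric majorants that
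touch on a lattice, an idea of Beurling and Selberg (see~\cite{vaa85}).
\end{remark}

We write $\cP^n$ for the densities of $n$ i.i.d.\ samples
$\x=(x_1,\dots,x_n)$ from a member of $\cP$. Also $x_+=\max(x,0)$,
$x_-=(-x)_+$, $|K|$ is the volume of $K$, and $\preceq$ is the positive
semidefinite order. Throughout,
\[
\kappa_n=\frac n{\sqrt{2n-1}}\Bigl(1-\frac1{2n}\Bigr)^n\sim\sqrt{\frac n{2e}} .
\]

\section{Sources with one unknown parameter}

Let $K=[\theta_0,\theta_1]$, and suppose that the \emph{Fisher length}
$\alpha=\int_K\sqrt{J(\theta)}\,d\theta$ is finite. Since
$\iint|\partial_\theta p_\theta(x)|\,dx\,d\theta\le\alpha$, Fubini's theorem
applies. It shows that for almost every $\theta$ the scores
$Y_i=\partial_\theta\ln p_\theta(x_i)$ are i.i.d.\ under $p_\theta$, with mean 0
and variance $J(\theta)$. We start with an elementary bound.

\begin{lemma}\label{lm:var}
We have
$\atn(\cP^n)\le1+\frac12\int_K\E_\theta|Y_1+\dots+Y_n|\,d\theta$,
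with equality for concave sources.
\end{lemma}

\begin{proof}
Fix $\x$ and let $L(\theta)=\prod_ip_\theta(x_i)$. Then
$\max L\le L(\theta_0)+\int_K(L')_+\,d\theta$, with equality if $L$ is unimodal.
Integrate over $\x$. As $L'$ vanishes almost everywhere on $\{L=0\}$, for almost
every $\theta$ we have
$\int(L')_+\,d\x=\E_\theta(\sum Y_i)_+=\frac12\E_\theta|\sum Y_i|$.
\end{proof}

For Gaussians the expectation is $\sqrt{2n/\pi}$, and we
recover~\eqref{eq:osone}.

\begin{example}[Length 1]
Since $\E_\theta|Y_1|\le\sqrt{J(\theta)}$, we have $\atn(\cP)\le1+\alpha/2$.
Shifts of the Laplace density $\frac12e^{-|x|}$ have score $\pm1$ and attain
this bound.
\end{example}

The same argument gives $1+\alpha\sqrt n/2$ at length $n$. This is no longer
attained, and the worst source becomes more skewed as $n$ grows.

\begin{theorem}\label{thm:one}
For all $n\ge1$, every source with one parameter and Fisher length
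$\alpha<\infty$ satisfies
\[
\atn(\cP^n)\le1+\alpha\kappa_n .
\]
Equality holds for the shifts $f_n(x-\theta)$, $|\theta|\le\alpha/2$, of
\[
f_n(x)=\frac{\sqrt{2n-1}}{2n}
\exp\Bigl(-\sqrt{2n-1}\,x_--\frac{x_+}{\sqrt{2n-1}}\Bigr).
\]
Whenever equality holds, at almost every $\theta$ with $J(\theta)>0$ the score
takes exactly two values, one of them with probability $1/(2n)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sum} below gives
$\E_\theta|\sum Y_i|\le2\kappa_n\sqrt{J(\theta)}$. For $J(\theta)>0$, equality
holds exactly for the scores described. Apply Lemma~\ref{lm:var}. The shifts of
$f_n$ form a concave source whose score is $-\sqrt{2n-1}$ with probability
$1/(2n)$, and $1/\sqrt{2n-1}$ otherwise. Hence $J=1$ and both inequalities are
equalities.
\end{proof}

\section{Sums with unknown distribution and fixed variance}

Fix $n\ge2$ and put $b=1/(2n)$ and $g=1-1/n$. Let $X,X_1,\dots,X_n$ be i.i.d.\
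with mean 0, scaled to have variance $b(1-b)$. Let $S=\sum X_i$ and $U=X+b$, so
that $S=\sum U_i-\frac12$. Our aim is
\[
\E|S|\le(1-b)^n ,
\]
which is an equality when $U$ takes values in $\{0,1\}$. Write
$\av{f}=n\E f(U)$, so that $\av u=\av{u^2}=\frac12$. We will track the
characteristic function at $\pi$ and $2\pi$ through
\begin{gather*}
\eta=\av{\sin\pi u},\qquad R=2\av{\sin^2\pi u},\qquad
j=-\frac1{2\pi}\av{\sin2\pi u},\\
\gamma=\E\cos\pi S,\qquad\omega=-\E\cos2\pi S .
\end{gather*}
In the extremal case $\eta=R=j=\gamma=0$ and $\omega=1$.

The first two lemmas prove the inequality up to an error below $0.0185$. In the
extremal case, that error comes from the event that three or more of the $U_i$
equal 1. The next two lemmas recover most of it in general, and the last one
lets us pay for the rest.

For $|z|\le1$ let $h(z)=\arccos^2(-z)/(2\pi^2)-\frac18$. If $w$ is the distance
from $x$ to the odd integers, then $h(\cos\pi x)=\frac12w^2-\frac18$. Let $h_1$
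and $h_2$ be the quadratics that agree with $h$ at $-1$ and are tangent to it at
$0$ and at $\frac12$ respectively:
\[
h_1(z)=\frac z{2\pi}+\Bigl(\frac1{2\pi}-\frac18\Bigr)z^2,\qquad
h_2(z)\approx-0.009148+0.180444z+0.064591z^2 .
\]

\begin{lemma}\label{lm:point}
For all real $x,u$, all integers $k\ge0$ and $i=1,2$,
\begin{align}
|x|+2k(x-k-1)&\le\tfrac12x^2+\tfrac38-h_i(\cos\pi x),\label{eq:pa}\\
|x|+x-\tfrac32-\tfrac1\pi&\le\tfrac12x^2+\tfrac38-h_1(\cos\pi x),\label{eq:pb}\\
\vartheta(u):=\sin\pi u-\pi u(1-u)&\ge(1-\tfrac\pi4)\sin^2\pi u .\label{eq:pc}
\end{align}
\end{lemma}

\begin{proof}
The power series of $\arccos^2(-z)$ in $1+z$ has nonnegative coefficients, so
$h'''\ge0$. By the remainder formula for Hermite interpolation, $h\ge h_1,h_2$.

For $x\ge0$ the left side of~\eqref{eq:pa} equals
$\frac12(x^2+1)-\frac12(x-2k-1)^2$. For $x<0$ it is at most
$\frac12(x^2+1)-\frac12(x+1)^2$. Both are at most
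$\frac12x^2+\frac38-h(\cos\pi x)$. Inequality~\eqref{eq:pb} follows from
$h_1\le\frac1\pi-\frac18$ and $|x|+x\le\frac12x^2+2$. Finally, taking
$x=u+\frac12$ gives $h_1(-\sin\pi u)\le\frac12(u-\frac12)^2-\frac18$, which
is~\eqref{eq:pc}.
\end{proof}

Since $\av{u(1-u)}=0$, we obtain
\begin{equation}\label{eq:eta}
\eta=\av\vartheta\ge0.107R\ge0 .
\end{equation}
Moreover, $\eta=0$ only if $U\in\{0,1\}$ almost surely.

\begin{lemma}\label{lm:phase}
We have $\gamma\ge0$. If $\gamma=0$, then $\eta=0$ for $X$ or for $-X$.
\end{lemma}

\begin{proof}
Let $\phi=\E e^{i\pi X}$. Applied to $X$ and $-X$, inequality~\eqref{eq:eta}
says that $e^{i\pi b}\phi$ and $e^{i\pi b}\bar\phi$ have nonnegative imaginary
parts. So $\phi$ lies in the sector $|\arg\phi|\le\pi/(2n)$, and
$\gamma=\operatorname{Re}\phi^n\ge0$. Equality puts $\phi$ on the boundary of
the sector.
\end{proof}

Let $H_i=\E h_i(\cos\pi S)$. As $\E\cos^2\pi S=(1-\omega)/2$,
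\begin{equation}\label{eq:H}
H_1\ge\frac\gamma{2\pi}+0.017(1-\omega),\qquad
H_2\ge0.02314+0.18\gamma-0.0323\omega .
\end{equation}
Taking expectations in~\eqref{eq:pa} with $k=0$ gives
\begin{equation}\label{eq:basic}
\E|S|\le(1-b)^n+t_0-H_i,\qquad t_0=\frac58-\frac1{8n}-(1-b)^n .
\end{equation}

\begin{example}[Length 2]\label{eg:two}
For $n=2$ we have $t_0=0$. Therefore $\E|S|\le(1-b)^2$, and equality forces
$\gamma=0$. In that case $b+X$ or $b-X$ takes values in $\{0,1\}$.
\end{example}

From now on $n\ge3$. A \emph{marking} attaches a bit $B_i$ to each $U_i$, so
that the pairs $(U_i,B_i)$ are i.i.d. Its rate and error are
\[
\lambda=nP(B=1),\qquad\delta=n\E(U-B)^2 .
\]
Let $I(\ell)=\int_0^\ell y(1-e^{-1/2-y})\,dy$.

\begin{lemma}\label{lm:mark}
For any marking with $\lambda\le0.6$ and for $i=1,2$,
\[
\E|S|\le(1-b)^n-H_i+0.102\delta+gI(\lambda-\tfrac12).
\]
For any marking with $\lambda\ge0.6$,
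\[
\E|S|\le(1-b)^n-H_1+
g\Bigl(0.002525+\frac{0.0015}n+\frac{\delta+\frac56(\lambda-0.6)}{16}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $r=\lambda/n$, $N=\sum B_i$ and $N'=N-B_1$. Expanding $\delta$ gives
$n\E[XB]=\frac12(\frac12+\lambda-r-\delta)$. Hence for any function $F$,
\begin{equation}\label{eq:cov}
\E[SF(N)]=\tfrac12(\tfrac12+\lambda-r-\delta)\,\E[F(N'+1)-F(N')].
\end{equation}
Apply~\eqref{eq:pa} with $x=S$ and $k=\lfloor(N-1)/2\rfloor_+$. This lowers the
right side of~\eqref{eq:basic} by
\[
t=\E[2k(S-k-1)]=\tfrac12(\tfrac12+\lambda-r-\delta)\,a(r)-c(r),
\]
where $c(r)=\E[2k(k+1)]$ and
\begin{align*}
a(r)&=2P(N'\in\{2,4,\dots\})=1+(1-2r)^{n-1}-2(1-r)^{n-1},\\
c'(r)&=2n\E[N';\,N'\text{ even}]=n(n-1)r\bigl(1-(1-2r)^{n-2}\bigr).
\end{align*}
Regard $t$ as a polynomial in $(r,\delta)$. When $U=B$,
inequality~\eqref{eq:pa} is an equality and $\cos\pi S=0$, so $t(b,0)=t_0$.
Differentiating gives
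$\partial_rt(r,0)=(n-1)(\frac12-nr)(1-(1-r)^{n-2})$. Therefore
\begin{equation}\label{eq:loss}
t_0-t=\tfrac12a(r)\delta+
g\int_{1/2}^\lambda(y-\tfrac12)\bigl(1-(1-y/n)^{n-2}\bigr)dy .
\end{equation}
For $0\le y\le1$ we have $(1-y/n)^{n-1}\ge e^{-y}$. So for $\lambda\le0.6$ the
integral is at most $I(\lambda-\frac12)$, and
$a(r)\le(1-(1-r)^{n-1})^2\le(1-e^{-0.6})^2<0.204$. This proves the first claim.

Next let $\lambda=0.6$. Using $(1-y/n)^{n-2}\ge e^{-y}(1+y/n)$, the integral is
at most $0.002163-0.0015/n$. On the event $N=3$, use~\eqref{eq:pb} in place
of~\eqref{eq:pa}. By~\eqref{eq:cov}, this adds to~\eqref{eq:loss} the quantity
\begin{equation}\label{eq:add}
\E\bigl[S-\tfrac52+\tfrac1\pi;\,N=3\bigr]
=P(N=3)\Bigl(\frac{0.2-2\delta}{1-r}-\frac12+\frac1\pi\Bigr).
\end{equation}
Let $w_m=P(N'=m)$. For $m\ge2$ we have $2+\dots+m\ge0.6(m+1)$, so the bound
$1-y\le e^{-y}$ yields $w_m\le ge^{-0.6}0.6^m/m!$. In particular
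$P(N=3)=w_2/5\le0.01976g$. The part of~\eqref{eq:add} not involving $\delta$ is
thus at most $g(0.000362+0.003/n)$.

The multiplier of $S$ is now $0,0,0,1,2,4,4,6,6,\dots$ for $N=0,1,2,\dots$. So
by~\eqref{eq:cov}, the total coefficient of $\delta$ in~\eqref{eq:loss}
and~\eqref{eq:add} is
\[
\tfrac12(w_2+w_3+2w_4+2w_6+\cdots)\le0.0623g<g/16 .
\]
This proves the second claim for $\lambda=0.6$. If $\lambda>0.6$, keep each mark
independently with probability $0.6/\lambda$. The new marking has rate $0.6$ and
error
$\frac{0.6}\lambda\delta+\frac12(1-\frac{0.6}\lambda)
\le\delta+\frac56(\lambda-0.6)$.
\end{proof}

We choose the marking so that its rate can be read off the characteristic
function.

\begin{lemma}\label{lm:choice}
There are a marking and a number $\varepsilon\ge0$ such that
\[
|\lambda-\tfrac12-j|\le\varepsilon\le\frac\eta2,\qquad
\delta+0.55\varepsilon\le\frac\eta\pi+0.091R .
\]
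\end{lemma}

\begin{proof}
Let $\psi_0(u)=u-\sin(2\pi u)/(2\pi)$, so that $\av{\psi_0}=\frac12+j$. Let
$\psi(u)$ be the point of $[0,1]$ nearest to $\psi_0(u)$. Set
$P(B=1\mid U)=\psi(U)$ and $\varepsilon=\av{|\psi-\psi_0|}$. Then
$\delta=\av D$, where $D(u)=u^2-(2u-1)\psi(u)$. It suffices to prove that for
all $u$,
\[
|\psi-\psi_0|\le\frac\vartheta2,\qquad
D+0.55|\psi-\psi_0|\le\frac\vartheta\pi+0.182\sin^2\pi u .
\]

For $u\in[0,1]$ we have $\psi=\psi_0$. By~\eqref{eq:pc}, it is enough to show
that $D\le\frac14\sin^2\pi u$. With $x=\pi|u-\frac12|$, this reads
$x^2/\sin^2x+2x\cot x\ge\pi^2/4$. Equality holds at $x=\pi/2$, and the left side
has derivative $2(1-x^2/\sin^2x)\cot x\le0$.

For other $u$, let $x/\pi$ be the distance from $u$ to $[0,1]$. Then
\[
D=\frac{x^2}{\pi^2},\qquad\vartheta=\frac{x^2}\pi+x-\sin x,\qquad
\pi|\psi-\psi_0|=x-\sin x\cos x .
\]
The first inequality follows from $\sin x(1-\cos x)\le x^2/2$. The second
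follows from
\[
0.45x+0.55\sin x\cos x\ge\sin x\,(1-0.57\sin x).
\]
For $x\le\pi/2$ this holds because $x\ge\sin x$ and $\sin x+\cos x\ge1$. For
$x\ge\pi/2$ the left side exceeds $0.44$ (treat $x\le1.6$ and $x\ge1.6$
separately), while the right side is below $0.44$.
\end{proof}

Put $\zeta=2\pi^2gj^2$ and $\xi=R+\zeta$. The last lemma confines any law that
could be extremal.

\begin{lemma}\label{lm:local}
Suppose $\E|S|\ge(1-b)^n$. After replacing $X$ by $-X$ if necessary,
\[
\omega\le e^{-\xi},\qquad\xi\le1.94,\qquad
\gamma\ge0.256e^{-R/4}\eta\ge0.184\eta ,
\]
and $\zeta\le2.6R$ if $j\ge0$.
\end{lemma}

\begin{proof}
For $n\ge3$ the logarithmic series gives $-n\ln(1-b)\le\frac12+0.141/n$, and so
$t_0\le0.01847-0.0394/n$. By~\eqref{eq:basic} we have $H_2\le t_0$, and
then~\eqref{eq:H} yields
\begin{equation}\label{eq:omega}
\omega\ge0.1445+1.21/n+5.57\gamma .
\end{equation}

\paragraph*{Frequency $2\pi$.}
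Write $\E e^{2\pi iX}=\rho e^{-2\pi is}$ with $\rho\ge0$, and choose the sign of
$X$ so that $0\le s\le\frac12$. Since $\omega=-\rho^n\cos2\pi ns$ is positive,
either $\frac14<ns<\frac34$ or $ns>\frac54$.

Suppose $ns>\frac54$, and let $V=X+s$. By~\eqref{eq:pc},
\begin{equation}\label{eq:wrap}
\E\sin\pi V\ge\pi\bigl(s(1-s)-b(1-b)\bigr)\ge1.5\pi b(1-3.5b).
\end{equation}
The variables $\sin\pi V$ and $\cos\pi V$ are orthogonal, with second moments
$(1-\rho)/2$ and $(1+\rho)/2$. For $n=3,4,5$, \eqref{eq:omega} and
$\rho^n\ge\omega$ give $\rho\ge0.815$. So $(\E\sin\pi V)^2\le0.0925$,
whereas~\eqref{eq:wrap} makes it at least $0.0938$. For $n\ge6$, Bessel's
inequality for the constant function gives
\[
(\E\sin\pi V)^2\le\frac{1-\rho}{1+\rho}\Var(\cos\pi V)
\le b\ln(1/\omega)\cdot\pi^2b(1-b).
\]
As $(1-3.5b)^2\ge(1-b)(1-6b)$, we get $2.25(1-6b)\le-\ln(0.1445+2.42b)$. This
fails at $b=0$ and at $b=\frac1{12}$, and by convexity it fails in between.

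Hence $\frac14<ns<\frac34$. Equivalently,
$\E e^{2\pi iU}=1-(R+2\pi ij)/n$ has an argument $\chi$ with $|n\chi|<\pi/2$. So
$0<1-R/n\le1$ and $|\tan\chi|\ge2\pi|j|/n$. Now
\[
\frac{\cos n\chi}{\cos^n\chi}
=\prod_{1\le m\le n/2}\Bigl(1-\frac{\tan^2\chi}{\tan^2((2m-1)\pi b)}\Bigr)
\le\exp\Bigl(-\binom n2\tan^2\chi\Bigr),
\]
because all factors are positive and the coefficient of $\tan^2\chi$ in the
product is $-\binom n2$. Multiplying by $(1-R/n)^n$ gives $\omega\le e^{-\xi}$.
By~\eqref{eq:omega}, $\xi\le1.94$, and $\xi\le0.81$ when $n\le4$.

\paragraph*{Frequency $\pi$.}
The inequality $1-\cos x\le0.725|x|$ gives $\av{(1-\cos\pi u)^2}\le2.6$. By
Cauchy--Schwarz,
\[
\eta+\pi j=\av{\sin\pi u\,(1-\cos\pi u)}\le\sqrt{1.3R}.
\]
Thus $\zeta\le2.6R$ if $j\ge0$. In all cases $\pi^2j^2\le0.75\zeta$, so
$\eta^2\le2.05\xi<4$.

Next, $1-\cos x=\frac12(1-\cos x)^2+\frac12\sin^2x$ gives
$Q:=\av{1-\cos\pi u}\le1.3+R/4$. So $Q\le1.785$, and $Q\le1.51$ when $n\le4$.
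It follows that
\[
y:=1-Q/n\ge g^2,\qquad(n-1)(n-2)\le1.2(ny)^2 .
\]
The first of these gives $-\ln y\le(1-y)/\sqrt y\le Q/(n-1)$. By the second,
consecutive terms in the alternating binomial expansion of
$\gamma=\operatorname{Im}(y+i\eta/n)^n$ have ratio at most $\eta^2/5<1$ in
absolute value. Therefore
\[
\gamma\ge y^{n-1}\eta(1-\eta^2/5)\ge e^{-1.3-R/4}\eta(1-\eta^2/5).
\]

Insert this in~\eqref{eq:omega}, multiply by $e^{\xi/4}$, and use
$\xi\ge\eta^2/2.05$ to get
\[
e^{-0.365\eta^2}\ge0.1445+1.51\eta(1-\eta^2/5).
\]
For $\eta\in[0.547,1]$ the left side is below $0.9$ and the right side is above
$0.92$. For $\eta\in[1,2]$ they are below $0.7$ and above $0.74$. Hence
$\eta<0.547$, and $\gamma\ge0.256e^{-R/4}\eta$. Finally, \eqref{eq:eta}
and~\eqref{eq:omega} give $e^{-R}\ge0.1445+0.1525Re^{-R/4}$, which fails on
$[1.3,1.94]$. So $R<1.3$ and $0.256e^{-R/4}\ge0.184$.
\end{proof}

We can now prove the inequality used in Theorem~\ref{thm:one}.

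\begin{theorem}\label{thm:sum}
For all $n\ge1$, if $Y_1,\dots,Y_n$ are i.i.d.\ with mean 0 and variance
$\sigma^2\in(0,\infty)$, then
\[
\E|Y_1+\dots+Y_n|\le2\kappa_n\sigma .
\]
Equality holds if and only if $Y_1$ takes exactly two values, one of them with
probability $1/(2n)$.
\end{theorem}

\begin{proof}
After scaling, the inequality is $\E|S|\le(1-b)^n$, and the laws described
attain it. The case $n=1$ is Cauchy--Schwarz, and $n=2$ is
Example~\ref{eg:two}. Let $n\ge3$ and suppose $\E|S|\ge(1-b)^n$. Choose the sign
of $X$ by Lemma~\ref{lm:local} and the marking by Lemma~\ref{lm:choice}. It
suffices to show that $\eta=0$. We split according to the rate of the marking.

\paragraph*{Region $\lambda\le0.6$.}
On $[-\frac12,0.1]$ we have $|I'|\le0.056$. Bounding $1-e^{-1/2-y}$ by its
tangent at 0, we also have there
\[
I(\ell)\le0.197\ell^2+0.2\ell^3\le\min(0.217\ell^2,\ 0.183\ell^2+0.0004).
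\]
Let $\ell$ be the point of this interval nearest to $j$. Then $|\ell|\le|j|$ and
$I(\lambda-\frac12)\le I(\ell)+0.056\varepsilon$. Lemmas~\ref{lm:mark}
and~\ref{lm:choice} give, for $i=1,2$,
\begin{equation}\label{eq:ra}
H_i\le0.102(\delta+0.55\varepsilon)+gI(\ell)
\le0.0325\eta+\min(0.011\xi,\ 0.0093\xi+0.0004).
\end{equation}
If $\xi\le0.8$, then~\eqref{eq:H} and Lemma~\ref{lm:local} give
$H_1\ge0.0333\eta+0.0117\xi$, which forces $\eta=0$. If $0.8\le\xi\le1.94$, they
give
\[
H_2\ge0.033\eta+0.02314-0.0323e^{-\xi}>0.033\eta+0.0093\xi+0.0004,
\]
contradicting~\eqref{eq:ra}. By concavity, the strict inequality need only be
checked at the two endpoints, where it reads $0.00862>0.00784$ and
$0.01849>0.01845$.

\paragraph*{Region $\lambda>0.6$.}
By Lemma~\ref{lm:choice}, $\lambda-0.6\le j-0.1+\varepsilon$ and
$\delta+\frac56\varepsilon\le0.46\eta+0.091R$. So Lemma~\ref{lm:mark} gives
\[
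H_1\le0.029\eta+0.0057R+W,\qquad
W=g\Bigl(\frac5{96}j-0.00268+\frac{0.0015}n\Bigr).
\]
From $\frac5{96}j\le0.1125j^2+0.00603$ and $g=1-1/n$, we get
$W\le0.0057\zeta+0.0034$. From $\frac5{96}j\le0.3112j^2+0.00218$, we get
$W\le0.0158\zeta$. If $j\ge0$ then $\zeta\le\frac{13}{18}\xi$, and if $j<0$ then
$W<0$. In either case,
\begin{equation}\label{eq:rb}
H_1\le0.029\eta+\min(0.013\xi,\ 0.0057\xi+0.0034).
\end{equation}
On the other hand, \eqref{eq:H} and Lemma~\ref{lm:local} give
$H_1\ge0.0292\eta+0.017(1-e^{-\xi})$. If $\xi\le0.5$, the last term is at least
$0.0133\xi$, which forces $\eta=0$. If $0.5\le\xi\le1.94$, it exceeds
$0.0057\xi+0.0034$, contradicting~\eqref{eq:rb}. Here the endpoint checks are
$0.00668>0.00625$ and $0.01455>0.01446$.
\end{proof}

\section{Sources with two or more unknown parameters}

Fix $K\subset\reals^d$ and a continuous field $G(\theta)$ of positive definite
matrices on $K$. Say that a source is \emph{admissible} if $J\preceq G$ almost
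everywhere. Let $\cV=\int_K\sqrt{\det G}\,d\theta$.

\begin{theorem}\label{thm:two}
Let $d=2$, and let $A_n$ be the supremum of $\atn(\cP^n)$ over admissible
concave sources. Then $A_n\ge n\cV/\pi$ for all $n$, and
\[
A_n=(1+o(1))\frac{n\cV}\pi\qquad\text{as }n\to\infty .
\]
\end{theorem}

\begin{proof}
We bound the height of each likelihood by its energy, and then build a source
for which this is tight.

\paragraph*{Upper bound.}
First let $G$ be the identity. Fix $\x$ and let
$L(\theta)=\prod_ip_\theta(x_i)$. Put
\[
M=\max_KL,\qquad m=\max_{\partial K}L,\qquad
D=\int_K\frac{|\nabla L|^2}L\,d\theta .
\]
Fix $T>0$ and let $c_T=\int_0^Tve^{-v}dv$. Suppose $M>e^Tm$, and take polar
coordinates around a maximizer of $L$. Along each ray $L=Me^{-v(r)}$, where $v$
is convex and nondecreasing, $v(0)=0$, and $v$ exceeds $T$ at the boundary.
Convexity gives $rv'\ge v$, so the ray contributes at least
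\[
M\int e^{-v}(v')^2r\,dr\ge M\int ve^{-v}v'\,dr\ge Mc_T
\]
per unit angle to $D$. Hence for every $\x$,
\[
M\le e^Tm+\frac D{2\pi c_T}.
\]
Since scores have mean zero,
$\int D\,d\x=n\int_K\operatorname{tr}J\,d\theta\le2n|K|$. Also
$\int m\,d\x\le1+\kappa_n\operatorname{length}(\partial K)$. Indeed, placing the
origin inside $K$, Theorem~\ref{thm:one} gives this bound on the curve
$\partial(sK)$ for almost every $s<1$, and Fatou's lemma passes it to $s=1$.
Thus, uniformly over the sources,
\[
\atn(\cP^n)\le\frac{n|K|}{\pi c_T}+O(e^T\sqrt n).
\]
Let $n\to\infty$ and then $T\to\infty$.

For general $G$, cut $K$ into finitely many convex pieces $K_i$ on which
$G\preceq G_i$, with $G_i$ constant and $\sum|K_i|\sqrt{\det G_i}$ as close to
$\cV$ as we wish. A linear change of parameter reduces each piece to the case
above. The attenuation of a union is at most the sum of the attenuations.

\paragraph*{Lower bound.}
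Fix a small $\epsilon>0$. Choose a smooth positive definite field $\tilde G$ on
$\reals^2$, constant outside a compact set, with
$(1-2\epsilon)G\preceq\tilde G\preceq(1-\epsilon)G$ on $K$. Write
$\|z\|_w^2=z^T\tilde G(w)z$. The alphabet consists of two copies of $\reals^2$.
On the first, for small $s>0$, let
\[
p_\theta(w)=\frac1\pi\sqrt{\det\tilde G(w)}\,e^{-\|\theta-w\|_w/s}.
\]
Substituting $w=\theta+sz$ shows that this copy has probability
$s^2Z_s(\theta)$, where $Z_s$ and its first two derivatives are bounded
uniformly in $s$. On the second copy, let $p_\theta$ be $1-s^2Z_s(\theta)$ times
the Gaussian density with mean $\theta$ and covariance $1/s$ times the identity.

On the second copy the Hessian of $\ln p_\theta$ has eigenvalues $-s+O(s^2)$, so
the source is concave for small $s$. That copy contributes $O(s)$ to $J$. As
$s\to0$, the contribution of the first copy converges uniformly on $K$ to
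\[
\frac1\pi\sqrt{\det\tilde G(\theta)}\int e^{-\|z\|_\theta}\,
\frac{\tilde G(\theta)zz^T\tilde G(\theta)}{\|z\|_\theta^2}\,dz
=\tilde G(\theta).
\]
So the source is admissible for small $s$. Now consider only the sequences with
exactly one symbol $w$ in the first copy, with $w\in K$, and evaluate their
likelihood at $\theta=w$. This gives
\[
\atn(\cP^n)\ge\frac n\pi\int_K\sqrt{\det\tilde G(w)}\,
\bigl(1-s^2Z_s(w)\bigr)^{n-1}dw .
\]
Let $s\to0$ and then $\epsilon\to0$.
\end{proof}

Neither the concavity nor the restriction to two parameters can be dropped.

\begin{theorem}\label{thm:three}
For every $n\ge1$, $\atn(\cP^n)$ is unbounded over admissible sources when
$d=2$, and over admissible concave sources when $d\ge3$.
\end{theorem}

\begin{proof}
Since $\atn(\cP^n)\ge\atn(\cP)$, we may take $n=1$. Let
$p_\theta(w)=cf(w-\theta)$ on $\reals^d$, and give the remaining probability,
which does not depend on $\theta$, to one extra symbol. Then
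$\atn(\cP)\ge cf(0)|K|$ and $\operatorname{tr}J=c\int|\nabla f|^2/f$.

For $d\ge3$, take the log-concave function $f(z)=s^{2-d}e^{-|z|/s}$ and let
$s\to0$. For $d=2$, take Moser's function~\cite{mos71},
$f(z)=\min\bigl(T,(\ln\frac1{|z|})_+\bigr)^2/T$, and let $T\to\infty$. In both
cases $\int|\nabla f|^2/f$ stays constant, $\int f\to0$ and $f(0)\to\infty$. A
small fixed $c$ therefore makes all these sources admissible.
\end{proof}

\section{Special cases}

\paragraph*{The Fisher information of Gaussians with unknown mean and variance}
In the parameters $\theta=(\mu/\sigma,1/\sigma)$, the Gaussians with
$|\mu|\le\alpha/2$ and $\sigma_m\le\sigma\le\sigma_M$ form a concave source on a
trapezoid. Take $G$ to be its Fisher information, so that $\cV$ is as
in~\eqref{eq:ostwo}. By Theorem~\ref{thm:two}, concave sources with no more
information can have asymptotically twice the attenuation found
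in~\cite{OS14}, and no more than that.

\paragraph*{Log-concave location families}
The score of such a family is monotone in $x$. So among these families, equality
in Theorem~\ref{thm:one} singles out $f_n$, up to shift, scale and reflection.
The density $f_n$ is that of a difference of two independent exponential
variables. Thus restricting to infinitely divisible laws does not lower the
bound.

\paragraph*{Infinitely divisible laws}
An infinitely divisible $Y$ with finite variance is a sum of $n$ i.i.d.\ terms
for every $n$. Letting $n\to\infty$ in Theorem~\ref{thm:sum} gives
\[
\E|Y-\E Y|\le\sqrt{\frac2e\Var Y},
\]
with equality for the Poisson law of mean $\frac12$.

\paragraph*{Two distributions}
The attenuation of a pair of densities is 1 plus their total variation distance.
For product measures, this distance is known up to universal
constants~\cite{AKVZ26}. Sharp bounds are known for binomial and Poisson pairs,
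where the constant $\sqrt{2/e}$ already appears~\cite{AJ06}.
Theorem~\ref{thm:one} gives the best constant against the Hellinger angle for
arbitrary pairs.

\begin{corollary}
For all densities $p,q$ and all $n\ge1$,
\[
d_{\mathrm{TV}}(p^n,q^n)\le2\kappa_n\arccos\int\sqrt{pq}\,,
\]
and $2\kappa_n$ cannot be replaced by a smaller constant.
\end{corollary}

\begin{proof}
Let $\beta=\arccos\int\sqrt{pq}$, which we may assume is positive. The densities
\[
p_\theta=\bigl(\sqrt p\,\sin(\beta-\theta)+\sqrt q\,\sin\theta\bigr)^2/\sin^2\beta,
\qquad0\le\theta\le\beta,
\]
join $p$ to $q$ and have $J=4$. Apply Theorem~\ref{thm:one}. For Bernoulli laws
with means $\frac1{2n}$ and $\frac1{2n}+\epsilon$, the all-zero sequence shows
that the ratio of the two sides tends to 1 as $\epsilon\to0$.
\end{proof}

\end{document}
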